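# Common lower bounds on step sizes that guarantee strong convergence to a common zero of two maximal monotone operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the anchored proximal algorithm of Huang and Hong for two maximal monotone operators with a common zero. For anchor weights that tend to zero and have divergent sum, we determine all sequences of lower bounds, common to the two step sizes, that guarantee strong convergence in every Hilbert space. The answer is a capacity condition, strictly stronger than the exact condition in finite dimensions. We deduce that some parameter sequences solve every linear problem and every finite-dimensional problem but fail in general, and that the step-size sequences which solve every problem do not form a Borel set. We also determine the common lower bounds that guarantee weak convergence without the anchor; no sequence tending to zero is among them.

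**MSC:** 47H05; 47H09; 47J25; 03E15

**Keywords:** maximal monotone operator; proximal point algorithm; vanishing step size; capacity; equilibrium problem

## 1 Introduction

In what follows, $\mathcal H$ is a real Hilbert space, $\mathbb N=\{1,2,\dots\}$, and $J^A_\alpha=(I+\alpha A)^{-1}$. A *problem* is a pair $(A,B)$ of maximal monotone operators on $\mathcal H$ with $\Omega=A^{-1}0\cap B^{-1}0\neq\varnothing$. It is *linear* if both graphs are linear subspaces. The metric projection onto $\Omega$ is written $P_\Omega$.

For one operator with a zero, the iteration $x_{n+1}=J^A_{\alpha_n}x_n$ converges weakly when $\liminf\alpha_n>0$ [1]. Brézis and Lions [2] weakened this hypothesis to $\sum\alpha_n^2=\infty$. Norm convergence can fail [3], and it is restored by adding an anchor [4–6]. Huang and Hong [7] asked which parameters make

$$x_{n+1}=a_nu+b_nJ^B_{\beta_n}x_n+c_nJ^A_{\alpha_n}x_n+d_n\zeta_n \tag{1}$$

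converge strongly to a common zero, where the coefficients form a convex combination and $\{\zeta_n\}$ is bounded. They proved convergence to $P_\Omega u$ when $b_n,c_n,\alpha_n,\beta_n$ stay away from zero, the $d_n$ are small, and

$$a_n\in(0,1),\qquad a_n\to0,\qquad \sum a_n=\infty. \tag{2}$$

Recently, vanishing steps were treated in [8] for a related viscosity scheme, under a condition on the ratio of the anchor weight to the squared step.

Our aim is to find exactly how far the constant lower bound in [7] can be lowered. We assume (2) unless the anchor is explicitly removed. Errors are restored in Corollary 3.6, so we consider

$$x_{n+1}=a_nu+(1-a_n)W_nx_n,\qquad W_n=b_nJ^B_{\beta_n}+c_nJ^A_{\alpha_n}. \tag{3}$$

A *schedule* is a choice of $b_n,c_n\ge0$ with $b_n+c_n=1$ and of $\alpha_n,\beta_n>0$. It *solves* a problem if $x_n\to P_\Omega u$ for all $u,x_1\in\mathcal H$. Given $\{\tau_n\}\subseteq[0,1]$, a schedule *respects* $\{\tau_n\}$ if, for some $\kappa>0$ and all large $n$,

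$$c_n\min\{1,\alpha_n\}^2\ge\kappa\tau_n^2,\qquad b_n\min\{1,\beta_n\}^2\ge\kappa\tau_n^2 . \tag{4}$$

The hypothesis of [7] is the case $\tau_n\equiv1$.

For $G\subseteq\mathbb N$, put $a(G)=\sum_{n\in G}a_n$ and $\tau^2(G)=\sum_{n\in G}\tau_n^2$. Let $[G]$ be the smallest interval of integers containing $G$. For finite $G$ and $\lambda>0$, define

$$\operatorname{cap}_\lambda(G)=\min_\phi\Big\{\lambda\sum\tau_j^2\phi_j^2+\lambda\sum(\phi_{j+1}-\phi_j)_+^2+\sum(\phi_j-\phi_{j+1})_+^2\Big\},$$

where $\phi:[G]\to[0,1]$ equals $1$ on $G$ and all indices lie in $[G]$. A sequence $\{G_k\}$ of finite sets is *heavy* if

$$\min G_k\to\infty,\qquad \inf_k a(G_k)>0,\qquad \sup_k a([G_k])<\infty .$$

In Section 3 we prove that *every schedule respecting $\{\tau_n\}$ solves every problem if and only if*

$$\lim_{\lambda\downarrow0}\ \sup_k\ \operatorname{cap}_\lambda(G_k)>0\quad\text{for every heavy sequence }\{G_k\}. \tag{C}$$

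The capacity treats rises and falls differently. The reason is that an orbit which loses almost no distance to $\Omega$ can leave a weak neighborhood of $\Omega$ along a short path, but needs a long path to approach $\Omega$ weakly.

Section 4 contains an application to equilibrium problems and the following consequences.

1. The Brézis–Lions theorem does not extend to two operators. Without the anchor, no common lower bound $\tau_n\to0$ guarantees even weak convergence.
2. For suitable anchor weights, some schedule solves all linear problems and all finite-dimensional problems, but not all problems.
3. For $a_n=1/(n+1)$ and $b_n=c_n=1/2$, the step-size sequences that solve all problems do not form a Borel set. So no countable combination of limit and series conditions fully answers the question of [7].

Condition (C) is exact for lower bounds common to both operators. We do not characterize individual schedules or pairs of separate lower bounds. The idea of moving through an orthonormal sequence with little loss of norm, used in Proposition 3.3, comes from Hundal [9] and from Kopecká and Paszkiewicz [10].

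## 2 Preliminaries

Standard facts on resolvents and Fejér monotone sequences can be found in [11]. For a problem $(A,B)$, define the $2$-Lipschitz function

$$\rho(x)=\|x-J^A_1x\|+\|x-J^B_1x\|.$$

By demiclosedness, $y_k\rightharpoonup z$ and $\rho(y_k)\to0$ imply $z\in\Omega$.

**Lemma 2.1** *Let $x\in\mathcal H$, $z\in\Omega$, $r^A=x-J^A_{\alpha_n}x$ and $r^B=x-J^B_{\beta_n}x$. Then*

$$\|x-z\|^2-\|W_nx-z\|^2\ge c_n\|r^A\|^2+b_n\|r^B\|^2\ge\|x-W_nx\|^2 .$$

*Under (4), the middle term is at least $\frac\kappa2\tau_n^2\rho(x)^2$.*

*Proof* The displayed inequalities follow from firm nonexpansiveness and convexity. Put $r=x-J_1^Ax$. Monotonicity gives $\langle r^A/\alpha_n-r,\,r-r^A\rangle\ge0$, whence

$$(\|r^A\|-\|r\|)(\|r^A\|-\alpha_n\|r\|)\le0.$$

Thus $\|r^A\|\ge\min\{1,\alpha_n\}\|r\|$. The same holds for $B$, and the last assertion follows. □

**Lemma 2.2** [5] *Suppose $t_n\ge0$ and $t_{n+1}\le(1-a_n)t_n+a_n\mu_n+\nu_n$, where $\limsup\mu_n\le0$, $\nu_n\ge0$ and $\sum\nu_n<\infty$. Then $t_n\to0$.*

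A *clock* for $G$ is a nondecreasing function $s:[G]\to\mathbb R$. Its *energy* is $\sum(s_{j+1}-s_j)^2$. For $L\in\mathbb N$, put

$$U_L(G)=\{j\in[G]: -1\le s_j-s_n\le L\text{ for some }n\in G\}.$$

Define $U_L^*(G)$ in the same way with $|s_j-s_n|\le L$.

**Lemma 2.3** *For finite sets $G_k$, one has $\lim_{\lambda\downarrow0}\sup_k\operatorname{cap}_\lambda(G_k)=0$ if and only if there are constants $M,M_1,M_2,\dots$ and a clock for each $G_k$ such that*

$$\text{each clock has energy at most }M,\qquad \tau^2(U_L(G_k))\le M_L\quad\text{for all }k,L. \tag{5}$$

*Proof* Assume (5). Let $\chi$ be the piecewise linear tent function supported on $[-1,L]$ with peak $\chi(0)=1$. Taking $\phi_j=\max_{n\in G_k}\chi(s_j-s_n)$ gives

$$\operatorname{cap}_\lambda(G_k)\le\lambda M_L+\lambda M+M/L^2.$$

Let $\lambda\downarrow0$ and then $L\to\infty$.

Conversely, choose $\lambda_i$ with $\sup_k\operatorname{cap}_{\lambda_i}(G_k)\le4^{-i}$. Fix $k$, let $\phi^i$ be the corresponding minimizers, and set

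$$s_{j+1}-s_j=2(\phi^1_{j+1}-\phi^1_j)_++\sum_{i\ge1}(\phi^i_j-\phi^i_{j+1})_+ .$$

By Minkowski's inequality, the energy is at most $(\lambda_1^{-1/2}+1)^2$. Let $n\in G_k$. If $j<n$ and $s_n-s_j\le1$, then $\phi^1_j\ge1/2$. If $j\ge n$ and $s_j-s_n\le L$, then $\sum_i(1-\phi_j^i)\le L$, so $\phi^i_j\ge1/2$ for some $i\le2L$. Hence $\tau^2(U_L(G_k))\le\sum_{i\le2L}\lambda_i^{-1}$. □

## 3 Strong convergence theorems

We begin with an orbit of (3) under a schedule respecting $\{\tau_n\}$. Put $p=P_\Omega u$. Since $\|x_n-p\|\le\max\{\|x_1-p\|,\|u-p\|\}$, the closed convex hull $D$ of $u$, $p$ and all $x_n,W_nx_n$ is bounded and separable. Conjugating the operators by a dilation, we may assume that $\operatorname{diam}D\le1$.

Choose a sequence $\{z_i\}$ dense in $\Omega\cap D$, and define

$$E_n(z)=\|x_n-z\|^2-\|W_nx_n-z\|^2,$$

$$h_n=\Big(a_n+\sum_{i\ge1}2^{-i}E_n(z_i)\Big)^{1/2},\qquad s_n=\sum_{j<n}h_j .$$

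For $z\in\Omega\cap D$, the number $E_n(z)$ differs from $\|x_n-z\|^2-\|x_{n+1}-z\|^2$ by at most $2a_n$. With Lemma 2.1, this gives

$$\sum_{n\in J}h_n^2\le1+3a(J),\qquad \|x_{n+1}-x_n\|\le2h_n,\qquad \tfrac\kappa2\tau_n^2\rho(x_n)^2\le h_n^2 \tag{6}$$

for every finite interval $J$ and all large $n$. Writing $g_n=\langle u-p,x_n-p\rangle$, we also have

$$\|x_{n+1}-p\|^2\le(1-a_n)\|x_n-p\|^2+2a_ng_{n+1}. \tag{7}$$

The first lemma is the source of the asymmetry in (C).

**Lemma 3.1** *Let $n_k\le m_k$ satisfy $\sup_k(s_{m_k}-s_{n_k})<\infty$ and $\max_{n_k\le j<m_k}h_j\to0$, an empty maximum being $0$. Suppose $x_{n_k}\rightharpoonup v$ and $x_{m_k}\rightharpoonup v'$.*

(a) *If $v'\in\Omega$, then $v=v'$.*

(b) *If the problem is linear and $v\in\Omega$, then $v=v'$.*

*Proof* The sum of $h_j^2$ over $n_k\le j<m_k$ tends to zero. So do the sums of $a_j$ and of $E_j(z_i)$, for each $i$. By density,

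$$\|x_{n_k}-z\|^2-\|x_{m_k}-z\|^2\to0\quad\text{for all }z\in\Omega\cap D. \tag{8}$$

In case (a), translate so that $v'=0$ and put $\theta=1$. In case (b), translate so that $v=0$ and put $\theta=-1$; this translation leaves the linear graphs unchanged. In both cases (8) holds for $z=0$.

Fix $L>\sup_k(s_{m_k}-s_{n_k})$, and let $r^A_j,r^B_j$ be the residuals of Lemma 2.1 at $x_j$. Define step functions on $[0,L]$ by

$$F^A_k=c_jr^A_j/h_j,\qquad F^B_k=b_jr^B_j/h_j\quad\text{on }[s_j-s_{n_k},\,s_{j+1}-s_{n_k})$$

for $n_k\le j<m_k$, and by zero elsewhere. Their values have norm at most $1$. Put

$$F_k=F_k^A+F_k^B,\qquad X_k(t)=x_{n_k}-\int_0^tF_k.$$

On the $j$th interval, $X_k-x_j$ tends to zero uniformly, and $X_k(L)-x_{m_k}\to0$. Along a subsequence, $F_k\rightharpoonup F$ in $L^2([0,L];\mathcal H)$. Then $X_k(t)\rightharpoonup X(t):=v-\int_0^tF$ for every $t$, and $X(L)=v'$.

We claim that, for every $t$,

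$$\liminf_k\langle F^A_k(t),X_k(t)-\theta X(t)\rangle\ge0. \tag{9}$$

Otherwise, pass to a subsequence along which this expression has a negative limit. Then $\xi_k=F_k^A(t)$ stays away from zero. Let $j=j(k)$ index the interval containing $t$. Since $\|\xi_k\|\|r_j^A\|=c_j\|r_j^A\|^2/h_j\le h_j$, we get $r_j^A\to0$. Hence $y_k=J^A_{\alpha_j}x_j$ satisfies $y_k-X_k(t)\to0$. Moreover, $\lambda_k\xi_k\in Ay_k$ for some $\lambda_k>0$.

We may assume $\xi_k\rightharpoonup\xi$ and $\langle\xi_k,y_k\rangle\to\gamma$. The point $(\theta y_l,\theta\lambda_l\xi_l)$ lies in the graph of $A$, so

$$\lambda_k\langle\xi_k,y_k-\theta y_l\rangle+\lambda_l\langle\xi_l,y_l-\theta y_k\rangle\ge0 .$$

Thus the larger of the two inner products is nonnegative. When $l\to\infty$ and then $k\to\infty$, both tend to $\gamma-\theta\langle\xi,X(t)\rangle<0$. This contradiction proves (9), and the same argument applies to $B$.

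Fatou's lemma and (8) now give

$$0\le\liminf_k\int_0^L\langle F_k,X_k-\theta X\rangle=-\frac\theta2\big(\|v\|^2-\|v'\|^2\big).$$

In either case, $v=v'=0$. □

**Proposition 3.2** *If a schedule respecting $\{\tau_n\}$ fails to solve a problem, then some heavy sequence has clocks satisfying (5). If the problem is linear, this holds with $U_L^*$ in place of $U_L$.*

*Proof* Take an orbit with $\|x_n-p\|^2\ge5\varepsilon$ for infinitely many $n$, where $0<\varepsilon<1$. Choose intervals $I_k$ ending just before such indices, with $\min I_k\to\infty$ and

$$\log(1/\varepsilon)\le a(I_k)\le\log(1/\varepsilon)+1.$$

By (6), $\sum_{I_k}h_n^2\le M'$ for a constant $M'$. Put $G_k=\{n\in I_k:g_n\ge\varepsilon\}$. Iterating (7), and using $g_n\le1$ and $g_{n+1}\le g_n+2h_n$, we obtain

$$5\varepsilon\le\varepsilon+2\varepsilon+2a(G_k)+4\sum_{n\in I_k}a_nh_n .$$

The last sum tends to zero by the Cauchy–Schwarz inequality. Hence $\liminf a(G_k)\ge\varepsilon$.

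Put $\delta_k=\max_{n\in I_k}a_n^{1/8}$. At most $M'\delta_k^{-2}$ indices $j\in I_k$ have $h_j>\delta_k$. For each of them, delete from $G_k$ all $n$ with $|s_n-s_j|\le1/\delta_k$. Since $a_n\le\delta_k^4h_n$ on $I_k$, the deleted anchor weight is at most

$$M'\delta_k^{2}\big(2/\delta_k+\sqrt{M'}\big)\to0.$$

After finitely many terms are discarded, the remaining sets, still called $G_k$, form a heavy sequence. Give them the clock $4s/\varepsilon$, whose energies are bounded.

Fix $L$. We show that $\rho(x_m)$ stays away from zero for $m\in U_L(G_k)$ and large $k$. If not, then along a subsequence there are $n_k\in G_k$ and $m_k\in I_k$ with

$$-\varepsilon/4\le s_{m_k}-s_{n_k}\le L,\qquad x_{m_k}\rightharpoonup z\in\Omega,\qquad x_{n_k}\rightharpoonup v .$$

We have $\langle u-p,z-p\rangle\le0$ and $\langle u-p,v-p\rangle\ge\varepsilon$, so $\|v-z\|\ge\varepsilon$. If $m_k<n_k$ infinitely often, (6) gives $\|v-z\|\le\varepsilon/2$. Otherwise Lemma 3.1(a) gives $v=z$, because the deletion ensures $h_j\le\delta_k$ between the two indices for large $k$. Both alternatives are impossible.

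The first and last inequalities of (6) now bound $\tau^2(U_L(G_k))$ uniformly in $k$. For a linear problem, Lemma 3.1(b) handles $m_k<n_k$ whenever $s_{n_k}-s_{m_k}\le L$. This gives the assertion for $U_L^*$. □

For the converse, we construct operators whose orbits can be steered by the step sizes alone. Label the standard basis of $\ell^2$ as $\{e_m,f_m:m\ge0\}$. Let $K$ be the cone of vectors with nonnegative coordinates, and let $N_K$ be its normal cone operator. A *skew complementarity problem* is a pair

$$A=N_K-V_A,\qquad B=N_K-V_B,$$

where $V_A,V_B$ are bounded skew-adjoint linear operators. Both $A$ and $B$ are maximal monotone, and $0\in\Omega$.

**Proposition 3.3** *There is an absolute constant $\varepsilon_0\in(0,1/4]$ with the following property. For any positive numbers $\{M_L\}$, there is a skew complementarity problem with $\Omega\perp e_0$ for which the following holds.*

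*Let $G\subseteq\mathbb N$ be nonempty, finite or infinite, with a clock of energy at most $\varepsilon_0$ such that $\tau^2(U_L(G))\le M_L$ for all $L$. Then there are positive steps $\alpha_j,\beta_j\ge\tau_j$, $j\in[G]$, such that the orbit*

$$y_{\min G}=e_0,\qquad y_{j+1}=\tfrac12\big(J^A_{\alpha_j}y_j+J^B_{\beta_j}y_j\big)$$

*satisfies:*

(a) *$\langle y_{n+1},e_0\rangle\ge3/4$ for all $n\in G$;*

(b) *between consecutive elements of $G$ at clock distance at least $2$, some $y_j$ has $\langle y_j,e_0\rangle\le1/4$.*

*If consecutive elements of $G$ are at clock distance at most $\ell$, the steps do not depend on the numbers $M_L$ with $L>\ell+4$.*

*Proof* Below, $C$ denotes absolute constants. We fix $\varepsilon_0$ at the end.

*Step 1: The operators.* Put $\omega_{-1}=3$ and

$$\omega_m=\min\big\{\omega_{m-1}/3,\ (2^{-m}\varepsilon_0/M_{m+3})^{1/2}\big\}.$$

To an edge $e\to f$ between basis vectors, associate the skew operator $x\mapsto\langle x,e\rangle f-\langle x,f\rangle e$. Let $V_A$ and $V_B$ be the sums of these operators with the following summable weights.

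| Edge | Weight in $V_A$ | Weight in $V_B$ |
|---|---|---|
| $e_0\to f_0$ | $-\omega_0$ | $5\omega_0$ |
| $e_m\to f_m$, $m$ odd | $-\omega_m$ | $2\omega_m$ |
| $e_m\to f_m$, $m\ge2$ even | $2\omega_m$ | $-\omega_m$ |
| $f_m\to e_{m+1}$, $m\ge0$ | $\omega_m$ | $\omega_m$ |
| $e_m\to e_0$, $m$ odd | $\omega_m$ | $-2\omega_m$ |

*Step 2: The moves.* A move consists of a path $w:[0,T]\to K$ of unit vectors, with $T<2$, and a pair $(\alpha^*,\beta^*)$. We use two kinds.

*Ascent $m$* goes from $e_m$ to $e_{m+1}$ along

$$w(\sigma)=\frac{1+\cos\vartheta}2e_m+\frac{\sin\vartheta}{\sqrt2}f_m+\frac{1-\cos\vartheta}2e_{m+1},\qquad \vartheta=3\sqrt2\,\sigma\in[0,\pi].$$

Its pair is $(2,1)/\omega_m$ for even $m$ and $(1,2)/\omega_m$ for odd $m$.

*Return $m$*, for odd $m$, goes from $e_m$ to $e_0$ along $w(\sigma)=\cos\sigma\,e_m+\sin\sigma\,e_0$, with $T=\pi/2$. Its pair is $(1/\omega_m+2/\omega_0,\ 1/\omega_0)$.

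We claim that at every point of every move there are vectors $\xi,\eta$ with

$$-\xi\in\alpha^*Aw,\qquad -\eta\in\beta^*Bw,\qquad \xi+\eta=w',\qquad \|\xi\|,\|\eta\|\le C. \tag{10}$$

Let $S$ be the set of two or three basis vectors used by the move. Put $\xi^0=\alpha^*V_Aw$ and $\eta^0=\beta^*V_Bw$.

In $\alpha^*V_A+\beta^*V_B$, both edges of an ascent have weight $3$, and the edge of a return has weight $1$. The only other edge within $S$ is $e_1\to e_0$ in ascent $0$, and it has weight $0$. Hence $\xi^0+\eta^0$ agrees with $w'$ on $S$. The coordinates of $\xi^0$ and $\eta^0$ on $S$ are bounded by $C$.

An edge joining $e\in S$ to a vector outside $S$ contributes, at that outside coordinate of $(\xi^0,\eta^0)$, the number $\langle w,e\rangle\in[0,1]$ times the following pair.

| Move | Edge | Pair |
|---|---|---|
| ascent or return $m\ge1$ | $f_{m-1}\to e_m$ | both entries negative |
| ascent $m$ | $e_{m+1}\to f_{m+1}$ | $\pm(2,-2)\omega_{m+1}/\omega_m$ |
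| ascent $m$, $m$ even | $e_i\to e_0$ (here $i>m$) | $\pm(2,-2)\omega_i/\omega_m$ |
| ascent $m$, $m$ odd | $e_m\to e_0$ | $(1,-4)$ |
| return $m$ | $e_m\to f_m$ | $(-\alpha^*\omega_m,\ 2\omega_m/\omega_0)$ |
| return $m$ | $e_0\to f_0$ | $(-\alpha^*\omega_0,\ 5)$ |
| return $m$ | $e_i\to e_0$, $i\ne m$ | $(-\alpha^*\omega_i,\ 2\omega_i/\omega_0)$ |

Since $\alpha^*\omega_0\ge5$ for a return, every pair has nonpositive sum. Since $\omega_{i+1}\le\omega_i/3$, the positive entries of any one move add up to at most $C$.

On $S$, put $(\xi,\eta)=(\xi^0,\eta^0)$. Outside $S$, put $\xi=-\eta=\xi^0_+-\eta^0_+$ coordinatewise. Then $\xi^0-\xi$ and $\eta^0-\eta$ are nonpositive and vanish on $S$, so they belong to $N_K(w)$. This proves (10).

For $z\in\Omega$, monotonicity and (10) show that $\|w-z\|$ is nonincreasing along each ascent. Hence $0\le\langle z,e_0\rangle\le\langle z,e_m\rangle\to0$, and so $\Omega\perp e_0$.

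*Step 3: One iteration.* Given $\sigma\in[0,T]$ and $t>0$, put

$$\sigma'=\min\{\sigma+t,T\},\qquad \alpha=2t\alpha^*,\qquad \beta=2t\beta^*.$$

Take $\xi,\eta$ from (10) at $\sigma'$. The terminal velocity $w'(T)$ is $-3f_m$ or $-e_m$, so it lies in $N_K(w(T))$. If $\sigma+t>T$, we may therefore subtract $(1-(\sigma'-\sigma)/t)\,w'(T)$ from $\xi$ and keep the inclusion in (10). In all cases,

$$t(\xi+\eta)=(\sigma'-\sigma)w'(\sigma'),$$

and this differs from $w(\sigma')-w(\sigma)$ by at most $C\min\{t,2\}^2$.

The inclusions say that $w(\sigma')=J^A_\alpha(w(\sigma')-2t\xi)=J^B_\beta(w(\sigma')-2t\eta)$. For $\|y\|\le1$ and $y^+=\frac12(J^A_\alpha y+J^B_\beta y)$, it follows that

$$\begin{aligned}\|y^+-w(\sigma')\|^2&\le\tfrac12\|y-w(\sigma')+2t\xi\|^2+\tfrac12\|y-w(\sigma')+2t\eta\|^2\\&=\|y-w(\sigma')+t(\xi+\eta)\|^2+t^2\|\xi-\eta\|^2\\&\le\|y-w(\sigma)\|^2+C_0t^2,\end{aligned} \tag{11}$$

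where $C_0$ is absolute. By *waiting* we mean using return $1$ with $\sigma=T$, so that the reference point stays at $e_0$.

*Step 4: The schedule.* Write $\Delta_j=s_{j+1}-s_j\le1/2$ for the increments of the given clock, with $\Delta_{\max G}=0$ if $G$ is finite. We wait at each index of $G$.

Let $n<n'$ be consecutive elements of $G$, and put $\ell=s_{n'}-s_n$. If $\ell<2$, we wait at all indices between them. Otherwise, let $q$ be the largest odd integer not exceeding $\ell-1$. To each $j$ with $n<j<n'$, assign

- ascent $\min\{\lfloor s_j-s_n\rfloor,\,q-1\}$ if $s_j-s_n<\ell-1$;
- return $q$ otherwise.

Each of these $q+1$ moves receives consecutive indices with $\sum\Delta_j\ge1/2$. Indices assigned to ascent $m$ lie in $U_{m+3}(G)$. Indices assigned to returning or waiting lie in $U_3(G)$.

At index $j$, apply Step 3 with

$$t_j=4\Delta_j+\omega\tau_j+2^{-j}\sqrt{\varepsilon_0},$$

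where $\omega=\omega_m$ during ascent $m$ and $\omega=\omega_0$ otherwise. Since $\min\{\alpha^*,\beta^*\}=1/\omega$, we have $\alpha_j,\beta_j\ge\tau_j$. Each move receives total time at least $2$, so it is completed. The choice of $\omega_m$ gives

$$\sum t_j^2\le3(16+2+1)\varepsilon_0=57\varepsilon_0 .$$

Fix $\varepsilon_0\le1/4$ with $57C_0\varepsilon_0\le1/16$. As $0\in\Omega$, all $y_j$ lie in the unit ball. By (11), the orbit stays within $1/4$ of the reference point, which proves (a) and (b).

Finally, a gap of clock length $\ell$ uses only the $\omega_m$ with $m\le\max\{1,\ell-1\}$. This gives the last assertion. □

**Lemma 3.4** *Consider the problem of Proposition 3.3 for a given $\{M_L\}$. Let $\{G_k\}$ be a heavy sequence of sets satisfying the hypotheses of that proposition, with the intervals $[G_k]$ disjoint. If $b_n=c_n=1/2$ and the steps on each $[G_k]$ are the ones it supplies, then the schedule does not solve the problem.*

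*Proof* Put $u=Re_0$ with $R=1/\inf_k a(G_k)$. Then $P_\Omega u=0$. Suppose $x_n\to0$, so that also $W_nx_n\to0$. For the orbit $\{y_j\}$ belonging to $G_k$, nonexpansiveness of $W_j$ gives

$$\|x_{j+1}-y_{j+1}\|^2\le\|x_j-y_j\|^2+2a_j\langle u-W_jx_j,\ x_{j+1}-y_{j+1}\rangle .$$

Sum over $j\in[G_k]$. All $y_j$ lie in $K$ and in the unit ball, and $a([G_k])$ is bounded. Therefore

$$0\le1-\tfrac32R\,a(G_k)+o(1)\le-\tfrac12+o(1),$$

a contradiction. □

We can now prove the main result.

**Theorem 3.5** *Suppose $\{a_n\}$ satisfies (2) and $\{\tau_n\}\subseteq[0,1]$. The following are equivalent.*

(a) *Condition* (C) *holds.*

(b) *Every schedule respecting $\{\tau_n\}$ solves every problem in every Hilbert space.*

(c) *Every schedule with $b_n=c_n=1/2$ and $\alpha_n,\beta_n\ge\tau_n$ solves every skew complementarity problem.*

*Proof* Proposition 3.2 and Lemma 2.3 show that (a) implies (b). Clearly (b) implies (c).

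Suppose (a) fails. By Lemma 2.3, some heavy sequence $\{G_k\}$ satisfies (5). Divide $[G_k]$, from left to right, into maximal intervals on which the clock has energy at most $\varepsilon_0$. There are at most $1+M/\varepsilon_0$ of them. Replace $G_k$ by its part in the interval where that part has the largest anchor weight.

The new sequence is heavy, and the bounds $M_L$ remain valid. Pass to a subsequence with disjoint intervals $[G_k]$. Use the steps of Proposition 3.3 on these intervals and $\alpha_n=\beta_n=1$ elsewhere. By Lemma 3.4, (c) fails. □

**Corollary 3.6** *Assume (2) and* (C). *In (1), let the coefficients be nonnegative with sum $1$, let (4) hold, and let $\{\zeta_n\}$ be bounded. If $d_n/a_n\to0$ or $\sum d_n<\infty$, then $x_n\to P_\Omega u$ for every problem.*

*Proof* The orbit is bounded by convexity. For large $n$, dividing $b_n$ and $c_n$ by $b_n+c_n$ preserves (4), and (1) becomes

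$$x_{n+1}=a_nu+(1-a_n)W_nx_n+d_n(\zeta_n-W_nx_n).$$

By Lemma 2.2, its distance from an orbit of (3) tends to zero. □

In finite dimensions the exact condition is simpler. It has the form of Molchanov's criterion for a discrete spectrum [12].

**Theorem 3.7** *Assume (2). Every schedule respecting $\{\tau_n\}$ solves every finite-dimensional problem if and only if*

$$\tau^2(I_k)\to\infty\ \text{ for all finite intervals }I_k\text{ with }\min I_k\to\infty,\ \inf_k a(I_k)>0. \tag{M}$$

*Proof* Assume (M) and fix $\delta>0$. For large $n$, choose an interval $I_n$ ending at $n-1$ with $\delta\le a(I_n)\le2\delta$. By (6) and (M), $\min_{j\in I_n}\rho(x_j)\to0$. Compactness gives $\min_{j\in I_n}d(x_j,\Omega)\to0$. Since $d(x_{j+1},\Omega)\le d(x_j,\Omega)+a_j$, we get $\limsup d(x_n,\Omega)\le2\delta$. As $\delta$ is arbitrary, $\limsup g_n\le0$. Now apply Lemma 2.2 to (7).

Conversely, suppose $\min I_k\to\infty$, $a(I_k)\ge\delta>0$ and $\tau^2(I_k)\le M$. On $\mathbb C=\mathbb R^2$, take $Ax=ix$, $B=-A$ and $u=x_1=1$. Let $b_n=c_n=1/2$ and $\alpha_n^2=\beta_n^2=\tau_n^2+2^{-n}$. Then $\Omega=\{0\}$ and $W_n=(1+\alpha_n^2)^{-1}I$. The iterate following $I_k$ is at least $(1-e^{-\delta})e^{-M-1}$, so $x_n\not\to0$. □

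## 4 Applications

We first evaluate (C) in two examples. We shall repeatedly use the fact that a clock which advances by more than $L$ in at most $\ell$ steps has energy at least $L^2/\ell$ there.

**Example 4.1** (a) If $a_n=o(\tau_n^2)$, then $\tau^2(G_k)\to\infty$ for every heavy sequence, so (C) holds. For $a_n=(n+1)^{-r}$ and $\tau_n=n^{-t}$, with $0<r\le1$ and $t\ge0$, condition (C) holds exactly when $2t<r$, since otherwise (M) fails.

(b) Let $a_n=1/(n+1)$ and $\gamma>1$. Put $\tau_n=1$ at the integers $\lfloor j^\gamma\rfloor$ and $\tau_n=0$ elsewhere. Then (M) holds for every $\gamma$, whereas (C) holds exactly when $\gamma\le2$.

Indeed, for a heavy sequence put $N=\min G_k$. Then $G_k\subseteq[N,CN]$ and $|G_k|\ge\delta N$ for some constants $C,\delta>0$. The integers $\lfloor j^\gamma\rfloor$ cut this range into cells of length at most $\ell=C'N^{1-1/\gamma}$. Under (5), all but $M_L+1$ of the cells meeting $G_k$ carry energy at least $L^2/\ell$. Hence

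$$M\ge(\delta N/\ell-M_L-1)L^2/\ell.$$

For $\gamma\le2$, letting $k\to\infty$ and then $L\to\infty$ gives a contradiction. For $\gamma>2$, take the middle thirds of the cells contained in $[N,2N]$, with the clock $s_n=n/\sqrt N$. As $N\to\infty$, these sets form a heavy sequence satisfying (5).

Next we remove the anchor.

**Theorem 4.2** *Let $\{\tau_n\}\subseteq[0,1]$. The iteration $x_{n+1}=W_nx_n$ converges weakly to a point of $\Omega$, for every problem, every starting point and every schedule respecting $\{\tau_n\}$, if and only if*

$$\liminf_{n\to\infty}\sum_{j=n}^{n+\ell}\tau_j^2>0\quad\text{for some }\ell\in\mathbb N. \tag{12}$$

*If (12) fails, some orbit with $b_n=c_n=1/2$ and $\alpha_n,\beta_n\ge\tau_n$ has no weak limit.*

*Proof* By Lemma 2.1, the orbit is Fejér monotone with respect to $\Omega$, and $x_{n+1}-x_n\to0$ and $\tau_n\rho(x_n)\to0$. Under (12) these facts give $\rho(x_n)\to0$. All weak cluster points then lie in $\Omega$, and weak convergence follows.

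Suppose (12) fails. Choose integers $\ell_k$, $k\ge2$, with $\sum2k^2/\ell_k\le\varepsilon_0$. Choose successive disjoint intervals $I_k=[n_k-\ell_k,n_k+\ell_k]$ in $\mathbb N$ with $\tau^2(I_k)\le2^{-k}$, and put $G=\{1,n_2,n_3,\dots\}$.

Let the clock have increments $k/\ell_k$ within $I_k$ and zero elsewhere. Its energy is at most $\varepsilon_0$. All but finitely many points of $U_L(G)$ lie in $\bigcup I_k$, so $\tau^2(U_L(G))<\infty$ for every $L$. Consecutive elements of $G$ are at clock distance at least $2$. Proposition 3.3 gives an orbit whose $e_0$-coordinate is infinitely often at least $3/4$ and infinitely often at most $1/4$. □

For example, with equal weights and $\alpha_n,\beta_n\ge1/\log(n+2)$, the unanchored iteration can fail to converge weakly. With $a_n=1/(n+1)$, the anchored iteration converges strongly under the same bounds.

**Theorem 4.3** *There are anchor weights satisfying (2) and a schedule with $b_n=c_n=1/2$ that solves every linear problem in every Hilbert space and every finite-dimensional problem, but fails on a skew complementarity problem.*

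*Proof* Divide $\mathbb N$ into consecutive stages $k=2,3,\dots$, where stage $k$ consists of $k$ periods of length $k^2$. In a period starting at $m$, put $\tau_m=1$ and $a_{m+k}=1/k$, and call $m+k$ *marked*. All other $\tau_n$ are $0$, and all other $a_n$ are $2^{-n}$.

Conditions (2) and (M) hold. By Theorem 3.7, every schedule respecting $\{\tau_n\}$ solves every finite-dimensional problem.

Suppose such a schedule fails on a linear problem. Proposition 3.2 gives a heavy sequence satisfying (5) with $U_L^*$. Each stage has anchor weight at least $1$, so each set of this sequence meets a bounded number of stages. Hence there is $\delta>0$ such that, for arbitrarily large $k$, one of these sets contains at least $\delta k$ marked indices of stage $k$. For all but $M_L+1$ of them, the clock advances by more than $L$ from $m$ to $m+k$. Thus

$$M\ge(\delta k-M_L-1)L^2/k.$$

This forces $M\ge\delta L^2$ for every $L$, which is impossible.

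Finally, let $G_k$ be the set of marked indices of stage $k$. In each period, use clock increments $2/k$ from $m$ to $m+k$ and $k^{-3/2}$ afterwards. The energy is at most $5$. A marked index is at clock distance $2$ from the start of its period, and at distance $(k^2-k)k^{-3/2}\to\infty$ from the start of the next. So $\tau^2(U_L(G_k))=0$ for fixed $L$ and large $k$. Condition (C) fails by Lemma 2.3, and Theorem 3.5 supplies the schedule. □

One may ask whether (C) can be replaced by conditions on limits and series. A *tree* is a set of finite sequences in $\mathbb N$ that is closed under taking initial segments. We use the classical fact that the trees without an infinite branch form a non-Borel subset of the space of trees, with the product topology [13, Section 27].

**Theorem 4.4** *Let $a_n=1/(n+1)$. Neither of the following sets is Borel in the product topology:*

(a) *the set of sequences $\{\tau_n\}\subseteq[0,1]$ satisfying* (C);

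(b) *the set of sequences $\{(\alpha_n,\beta_n)\}$ which, with $b_n=c_n=1/2$, solve every problem.*

*Proof* Enumerate the nonempty finite sequences in $\mathbb N$ as $\pi^1,\pi^2,\dots$. Fix $j$ and let $d$ be the length of $\pi^j$. For $i\le d$, let $\mu_i=\mu_i(j)$ be the index of its initial segment of length $i$, so that $\mu_d=j$.

Put $Q_i=16^i$ and $N_0=1$. Choose a power $N=N_j$ of $4$ with

$$N_j\ge2jN_{j-1},\qquad \sum_{i\le d}Q_i^2\mu_i\le\varepsilon_0\sqrt N.$$

Then $\ell_i=Q_i^2\sqrt N$ divides $N$. Put $\nu_i=N/\ell_i$, and on $I_j=(N,2N]$ define

$$\tau_n^2=\sum_{i\le d,\ \ell_i\mid n}\mu_i/\nu_i\le1. \tag{13}$$

Let $G^j$ consist of the integers in $(N,N+\varepsilon_0N]$ at distance at least $Q_i\sqrt N$ from $\ell_i\mathbb Z$ for every $i\le d$. Among any $\Lambda$ consecutive integers, this requirement excludes at most

$$\sum_{i\le d}(\Lambda/\ell_i+1)\,2Q_i\sqrt N\le\tfrac2{15}\Lambda+\tfrac{32}{15}Q_d\sqrt N .$$

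Hence $|G^j|\ge\lfloor\varepsilon_0N\rfloor/2$, and consecutive elements of $G^j$ differ by at most $3Q_d\sqrt N$. The clock $s_n=n/\sqrt N$ has energy at most $\varepsilon_0$, and

$$\tau^2(U_L(G^j))\le M_L:=1+\sum_{i\le d,\ Q_i\le L}\mu_i . \tag{14}$$

Proposition 3.3 supplies steps on $[G^j]$. Since $3Q_d+4<Q_{d+1}$, they do not depend on the $M_L$ with $L\ge Q_{d+1}$.

Given a tree $\mathcal T$, use (13) on $I_j$ and these steps on $[G^j]$ whenever $\pi^j\in\mathcal T$. Set all remaining $\tau_n,\alpha_n,\beta_n$ equal to $1$. The resulting sequences depend continuously on $\mathcal T$, and $\alpha_n,\beta_n\ge\tau_n$.

*Case I: $\mathcal T$ has an infinite branch.* The branch defines $\mu_i$ for all $i$, and hence numbers $M_L$ by (14) with $d=\infty$. For each initial segment $\pi^j$ of the branch, these numbers are valid bounds in (14) and produce the steps already chosen. The corresponding sets $G^j$ form a heavy sequence. By Lemma 3.4 the schedule fails on some problem, and so (C) fails.

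*Case II: $\mathcal T$ has no infinite branch.* We show that (C) holds. Otherwise some heavy sequence $\{G_k\}$ satisfies (5). Only boundedly many points of $G_k$ have $\tau_n=1$. For large $k$, the interval $[G_k]$ meets at most one $I_j$, because $N_j/N_{j-1}\to\infty$. Thus there are $\delta>0$ and $j_k\to\infty$ with

$$\pi^{j_k}\in\mathcal T,\qquad |G_k\cap I_{j_k}|\ge\delta N_{j_k}.$$

Fix $i$, and consider those $k$ for which $\pi^{j_k}$ has length at least $i$. Divide $I_{j_k}$ into $\nu_i$ cells of length $\ell_i$. At least $\delta\nu_i$ cells meet $G_k$, and at most one of these has its right endpoint outside $[G_k]$. By the energy bound, at most $M\ell_i/L^2=MQ_i^4\nu_i/L^2$ of them have their right endpoint in $[G_k]\setminus U_L(G_k)$.

Choose $L$ with $MQ_i^4/L^2\le\delta/2$. Then (5) and (13) give

$$(\delta/2-1/\nu_i)\,\mu_i(j_k)\le M_L .$$

Since $\nu_i\to\infty$ with $k$, the numbers $\mu_i(j_k)$ are bounded for each $i$. The last of the numbers $\mu_i(j_k)$ is $j_k\to\infty$, so the lengths of $\pi^{j_k}$ tend to infinity. A diagonal subsequence now yields an infinite branch, a contradiction. Hence (C) holds, and the schedule solves every problem by Theorem 3.5.

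The preimage of each of the sets (a) and (b) is therefore the set of trees without an infinite branch, which is not Borel. □

We close with equilibrium problems. Let $C\subseteq\mathcal H$ be nonempty, closed and convex. Call $f:C\times C\to\mathbb R$ *admissible* if, for all $x,y,z\in C$,

- $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$;
- $\limsup_{t\downarrow0}f((1-t)x+tz,y)\le f(x,y)$;
- $f(x,\cdot)$ is convex and lower semicontinuous.

Put $\mathrm{EP}(f)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}$. The resolvent $J^f_rx$ is the unique $z\in C$ with $f(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. By [14], the maps $J_r^f$ are the resolvents of a maximal monotone operator with zero set $\mathrm{EP}(f)$.

**Theorem 4.5** *Assume (2), let $\{\tau_n\}\subseteq[0,1]$, and consider*

$$x_{n+1}=a_nu+\frac{1-a_n}2\big(J^{f}_{\alpha_n}x_n+J^{g}_{\beta_n}x_n\big).$$

*Condition* (C) *holds if and only if $x_n\to P_{\mathrm{EP}(f)\cap\mathrm{EP}(g)}u$ for all $\mathcal H$ and $C$, all admissible $f,g$ with a common equilibrium, all $u,x_1$, and all positive steps $\alpha_n,\beta_n\ge\tau_n$.*

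*Proof* Sufficiency follows from Theorem 3.5(b). For necessity, note that $(x,y)\mapsto\langle V_Ax,x-y\rangle$ is admissible on $K$ and has the same resolvents as $N_K-V_A$. The same holds for $V_B$, so Theorem 3.5(c) applies. □

With $u=0$, the limit in Theorem 4.5 is the common equilibrium of minimum norm.
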